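# Hiding Request Boundaries Does Not Speed Up Differentially Private RAM, but Batching Does

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) RAM stores an array of $n$ entries on an untrusted server, so that the probed addresses reveal little about any one request. The known logarithmic cell-probe lower bounds for such schemes assume that the server is told which probes belong to which request. Hubáček, Koucký, Král, and Slívová (2019) removed this assumption for oblivious RAM and left the DP case open. We settle it for statistical DP: overhead $\Omega(\log n)$ is necessary even if the server sees only one unpunctuated list of addresses. The proof replaces the usual distinguishing test with a reconstruction attack, whose success is bounded in terms of its baseline. The same argument shows that serving requests in batches of $B$ requires overhead $\Omega(\log n/\log B)$. We match this bound for entries and batches of at least polylogarithmic size. In particular, polynomial-size batches allow constant overhead with constant $\varepsilon$ and negligible $\delta$, which oblivious RAM cannot achieve.

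## 1 Introduction

| Setting | Oblivious | Differentially private |
|---|---|---|
| Single requests, boundaries visible | $\Omega(\log n)$ (Larsen and Nielsen, 2018) | $\Omega(\log n)$ (Persiano and Yeo, 2019) |
| Single requests, boundaries hidden | $\Omega(\log n)$ (Hubáček et al., 2019) | $\Omega(\log n)$ (**this work**) |
| Batches of $B$ requests | $\Omega(\log n)$ | $\Theta(\log n/\log B)$ (**this work**) |

*Table 1: Bandwidth overhead for constant $\varepsilon$ and a client that holds $O(n^{0.9})$ entries. Corollary A.1 gives the parameter range of the last row.*

Encrypting an outsourced array does not hide which parts of it are accessed. Oblivious RAM (ORAM) hides the entire request sequence (Goldreich and Ostrovsky, 1996), at a logarithmic cost in bandwidth. DP RAM asks only that each individual request be protected (Wagh et al., 2018). Persiano and Yeo (2019) showed that this weaker guarantee also has logarithmic cost.

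Their adversary knows where each request begins and ends in the stream of probes. A scheme could try to withhold this information, for example by inserting random amounts of dummy traffic. Hubáček et al. (2019) proved that this does not help ORAM. They noted that their technique does not appear to extend to DP RAM.

The DP case has an additional obstacle. An ORAM adversary can compare two entirely different workloads through a global statistic of the probes. A DP adversary must detect a change in one request, and without boundaries it does not know where to look.

We approach this through the principle of Kulynych et al. (2025): under DP, the success of any inference about a record is at most $1-f(\text{baseline})$. We make every read a random secret and let the attacker try all ways of aligning reads with probes. One alignment recovers many secrets. The uncertainty about boundaries affects only the number of guesses, and hence only the baseline. If the scheme is fast, the baseline is too small for DP to allow this success.

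The count also shows what would help. If $B$ requests can be served in any order, the attacker needs $B$ times as many guesses per read, and we show that a scheme can exploit this. For example, with $n=2^{30}$, $B=2^{16}$, $\varepsilon=1$, and $\delta=2^{-40}$, our construction has two levels above its base table. A binary hierarchy would have fourteen.

We make three contributions:

- We prove the logarithmic lower bound for DP RAM with hidden boundaries. It allows arbitrary data encodings and all entry and cell sizes.
- We prove a lower bound of $\Omega(\log n/\log B)$ for batches of $B$ requests.
- We give a matching construction, which separates batched DP RAM from batched ORAM by up to a factor of $\log n$.

## 2 Background

**Differential privacy.** Two sequences are *neighbours* if they differ in one position. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(z)\in E]\le e^\varepsilon\Pr[M(z')\in E]+\delta$ for all neighbours $z,z'$ and all events $E$. For a convex non-increasing trade-off function $f$, it is $f$-DP if
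$$\mathbb E\,\phi(M(z))\le 1-f\big(\mathbb E\,\phi(M(z'))\big)$$
for all neighbours and all tests $\phi$ with values in $[0,1]$ (Dong et al., 2022). An $(\varepsilon,\delta)$-DP mechanism is $f$-DP with $f(\alpha)=\max\{0,1-\delta-e^\varepsilon\alpha\}$.

**Success and baseline.** We use the averaged-baseline form of the bound of Kulynych et al. (2025, Appendix C).

**Lemma 2.1.** *Let $M$ be $f$-DP. Let $z$ have independent coordinates, and let $z'$ be $z$ with coordinate $i$ resampled independently. For every $q$ with values in $[0,1]$,*
$$\underbrace{\mathbb E\,q(z;M(z))}_{\mathsf{succ}}\;\le\;1-f\big(\underbrace{\mathbb E\,q(z';M(z))}_{\mathsf{base}}\big).$$
*In particular, $(\varepsilon,\delta)$-DP gives $\mathsf{succ}\le e^\varepsilon\,\mathsf{base}+\delta$.*

**Storage schemes.** We work in the cell-probe model of Larsen and Nielsen (2018), extended to batches. A scheme maintains $n\ge2$ entries of $b$ bits, initially zero, under read and write requests. The server has at most $2^w$ cells of $w$ bits. A *probe* reads one cell and may overwrite it.

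There are $N\ge 2n$ requests, arriving in batches of $B$. Each batch must be answered before the next one arrives, so $B=1$ is the usual online setting. Between batches the client keeps $c$ bits. It also knows $N$ and the batch number, and has free access to a private random string $R$. Computation and working memory within a batch are free unless stated otherwise.

The scheme has *error* $\eta$ if, on every request sequence, each read is correct with probability at least $1-\eta$. It has *cost* $t$ if, on every sequence, it makes at most $tN$ probes in expectation. Its *overhead* is $tw/b$.

## 3 Bounding the Cost of Private Storage

### 3.1 Threat Model

The adversary's *view* is the list of all probed addresses, in order. It contains no cell contents, no timing, and no separators between requests or batches. A scheme is $(\varepsilon,\delta)$-DP if the map from request sequences to views is. It is *oblivious* if the views of any two request sequences are within total variation distance $1/2$.

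Only the complete view is protected. Since the scheme knows $N$, it can pad the end of the view, so the adversary need not be able to locate even the last request.

Our lower bounds hold against this weak adversary. Our construction remains private when batch boundaries are revealed.

### 3.2 Main Results

The first step extends Lemma 2.1 to guesses about many records. Outside a set of expected density at most $\delta$, the bounds for individual records multiply.

**Lemma 3.1.** *Let $z$ be uniform on $[K]^Q$ and let $\theta=M(z)$, where $M$ is $(\varepsilon,\delta)$-DP with countable range. There is a random set $H\subseteq[Q]$, determined by $z$, $\theta$, and independent coins, with these properties:*

1. *$\Pr[i\notin H]\le\delta$ for every $i$.*
2. *For every $G\subseteq[Q]$ and every $y\in[K]^G$,*
$$\Pr[G\subseteq H,\ z_G=y\mid\theta]\le (e^\varepsilon/K)^{|G|}.$$

The second bound has no additive term, so it survives a union bound over exponentially many alignments. Let
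$$m=\max\{c/b,\ B,\ \log_2(nb)\}.$$

**Theorem 3.1 (Informal).** *For constant $\varepsilon$ and constant $\delta<1$, every $(\varepsilon,\delta)$-DP scheme with $B=1$ and small error has cost*
$$t=\Omega\left(\max\Big\{1,\frac bw\Big\}\cdot\frac{\log(n/m)}{\log(2+w/b)}\right).$$
*In particular, its overhead is $\Omega(\log(n/m))$.*

**Theorem 3.2 (Informal).** *With batches of size $B$, the overhead is $\Omega(\log(n/m)/\log(B+1))$.*

**Theorem 3.3 (Informal).** *Let $\Delta\approx\log(1/\delta)/\varepsilon$ and $B\ge2\Delta$. For entries of at least polylogarithmic size, there is an error-free $(\varepsilon,\delta)$-DP scheme with overhead*
$$O\left(1+\frac{\log(n/B)}{\log(B/\Delta)}\right).$$

Formal statements and all proofs are in Appendix A.

### 3.3 Discussion of the Results

**Why the boundaries can be guessed.** Take $B=1$ and $b=w$. The secret of a read is the order of magnitude of the age of the requested entry, which has $K\approx\log n$ possible values. In a fast scheme, a typical read must probe a cell whose own age has that order of magnitude. Call this probe its *witness*.

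Guessing all boundaries and then one witness per read would take about $t^2$ guesses per read. This yields only $t=\Omega(\sqrt{\log n})$. But witnesses occur in the same order as their reads, so the attacker can guess them directly as a subsequence of the view. That takes only $O(t)$ guesses per read. A coarse clock suffices to measure ages, and guessing it costs $O(1)$ bits per read. Lemma 3.1 then forces $t=\Omega(K)$.

**Why batches help.** Within a batch, witnesses can occur in any order. Our construction stores entries in tables according to when they were last requested. It reveals only a noisy count of the requests that each batch sends to each table. A batch can afford noise for about $B/\Delta$ tables per level, so the hierarchy can have fan-out $B/\Delta$.

## 4 Bounds Comparison

**Single requests.** For $b=w=\Theta(\log n)$, Theorem 3.1 gives the bound of Persiano and Yeo (2019) against the adversary of Hubáček et al. (2019). For cells much larger than entries, it gives $\Omega(\log(n/m)/\log(w/b))$ probes. Bounds of this form were known with visible boundaries (Komargodski and Lin, 2021; Persiano and Yeo, 2023). To our knowledge, the hidden-boundary version is new even for ORAM. Path ORAM attains overhead $O(\log n)$ for $b=\Omega(\log^2n)$ and $w=\Theta(\log n)$ (Stefanov et al., 2013), so the logarithm is optimal.

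**Polynomial batches.** Let $B=n^\alpha$ for a constant $0<\alpha\le0.9$, and let $\varepsilon=1$ and $\delta=2^{-n^{\alpha/3}}$. Our construction has constant overhead, even if the client may hold only $O(B)$ entries at every moment. An error-free oblivious scheme with the same resources has overhead $\Omega(\log n)$.

## 5 Related Work

Patel et al. (2019) prove a lower bound of $\Omega(\log_M(n/e^\varepsilon))$ for pure DP and a client holding $M$ entries. Their counting argument treats entries as opaque objects that cannot be encoded. They also achieve constant overhead at $\varepsilon=\Theta(\log n)$. Our lower bounds allow arbitrary encodings and constant $\delta$, and our constant-overhead scheme keeps $\varepsilon$ constant.

Baseline-dependent reconstruction bounds go back to Balle et al. (2022), and Kulynych et al. (2025) give the general form used here. Lemma 3.1 adapts the record-by-record conditioning that Steinke et al. (2023) use for privacy auditing. Lemma A.2 is an encoding argument in the tradition of Fredman and Saks (1989), Pătraşcu and Demaine (2006), and Persiano and Yeo (2019). Our count of alignments resembles the first-moment bound for longest common subsequences (Chvátal and Sankoff, 1975).

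The construction combines known components. These are hierarchical storage (Goldreich and Ostrovsky, 1996), permuted tables with a position map (Stefanov et al., 2012), and padding counts with DP noise (Mazloom and Gordon, 2018; Chan et al., 2019). Wagh et al. (2018) observed that changing one request affects only three lookups. Albab et al. (2022) amortize noise over batches for read-only retrieval. We are not aware of an earlier trade-off between batch size and overhead for DP RAM.

## 6 Concluding Remarks

**Impact.** Concealing where requests begin and end gives no asymptotic saving for DP RAM. Serving requests together gives a saving that is unavailable to ORAM.

**Optimality.** For batches, our bounds match when $B\ge\Delta^2$ and entries have at least polylogarithmic size. We do not determine the optimal overhead for $1\ll B<\Delta^2$, or for batches of word-size entries.

**Computational privacy.** Lemma 3.1 is information-theoretic. Our lower bounds therefore concern statistical DP of the address sequence, with free private randomness and hidden contents. They do not cover address sequences that are private only against efficient adversaries.

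## A Omitted Proofs

### A.1 Auxiliary Results

*Proof of Lemma 2.1.* Fix $z$ and $z'$, and apply the definition of $f$-DP to the test $q(z;\cdot)$. Average over $(z,z')$, using Jensen's inequality for the concave function $1-f$. Finally, $\mathbb E\,q(z;M(z'))=\mathbb E\,q(z';M(z))$ because $z$ and $z'$ are exchangeable. ∎

*Proof of Lemma 3.1.* Let $p=e^\varepsilon/K$ and $\pi_i(y)=\Pr[z_i=y\mid\theta,z_{<i}]$. Draw independent uniform $U_1,\dots,U_Q\in[0,1]$, and put $i$ in $H$ if $U_i\,\pi_i(z_i)\le p$. Then
$$\Pr[z_i=y,\ i\in H\mid\theta,z_{<i},U_{<i}]=\min\{\pi_i(y),p\}\le p.$$
The corresponding events for smaller indices are determined by $(\theta,z_{<i},U_{<i})$. Multiplying over $i\in G$ in increasing order proves the second claim.

For the first claim, consider the attack that outputs the list $\Lambda=\{y:\pi_i(y)>p\}$. This list is a function of $(\theta,z_{<i})$. The attack's success is $\Pr[z_i\in\Lambda]$ and its baseline is $\mathbb E|\Lambda|/K$. By Lemma 2.1,
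$$\Pr[i\notin H]=\mathbb E\sum_{y\in\Lambda}(\pi_i(y)-p)=\mathsf{succ}-e^\varepsilon\,\mathsf{base}\le\delta.\qquad∎$$

We also need a list version of Fano's inequality. Mutual information $\mathrm I$ is measured in bits.

**Lemma A.1.** *Let $V$ be uniform on $\{0,1\}^b$. Let $\Lambda$ be a function of a random variable $O$, with $|\Lambda|\le2^{b/2}$. Then*
$$\Pr[V\in\Lambda]\le2^{-b/4}+4\,\mathrm I(V;O)/b.$$

*Proof.* Let $u=2^{-b/4}$ and $\lambda=\ln(1/u)$. Under the product of the marginals, the event has probability at most $u^2$. The Donsker–Varadhan inequality gives
$$\lambda\Pr[V\in\Lambda]\le \mathrm I(V;O)\ln2+\ln\big(1+u^2(e^\lambda-1)\big).$$
The last term is at most $u(1-u)\le u\lambda$. Divide by $\lambda=(b/4)\ln2$. ∎

### A.2 The Reconstruction Attack

Throughout this subsection, fix $\gamma\in(0,1)$ and an $(\varepsilon,\delta)$-DP scheme with cost $t\le nb$ and error $\eta$, where
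$$\delta+\eta+2^{-b/4}\le1-\gamma.\tag{1}$$
Let $\ell$ be the smallest multiple of $B$ such that
$$\ell\ge\frac{16(c+1)}{\gamma b}\qquad\text{and}\qquad \ell\ge\frac8\gamma\log_2\!\Big(e\Big(1+\frac{64n^2b}{\gamma}\Big)\Big).\tag{2}$$
Then $\ell=O_\gamma(m)$.

**Age classes.** Let $A$ be an integer with $2A\ell\le n$. Fix disjoint nonempty integer intervals $[a_y,a_y+d_y)\subseteq[1,A)$ for $y\in[K]$, called *classes*. Their *overlap* is
$$\Gamma=\max_{u\ge1}\ \sum_{y:\ u<a_y+d_y}\frac{\min\{u,a_y,d_y\}}{d_y}.$$

**The workload.** There are $S=\lfloor N/(2\ell)\rfloor\ge2A$ *segments*, numbered from 1. Each has $\ell$ writes and $\ell$ reads, in alternating write batches and read batches. Write number $x$ stores an independent uniform value $V_x\in\{0,1\}^b$ at index $x\bmod n$. The reads in the first $A$ segments, and any requests after segment $S$, read index 0.

The other $Q=(S-A)\ell$ reads are *secret*. Note that $Q\ge S\ell/2\ge N/8$. Secret read $i$, in segment $s$, draws an independent uniform class $z_i\in[K]$. It then picks a uniform write $x$ from the segments in $I_{s,z_i}$, where
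$$I_{s,y}=\{s-a:\ a_y\le a<a_y+d_y\},$$
and reads index $x\bmod n$. The correct answer is $V_x$, because $A\ell\le n$.

We may draw all values in advance, along with a target write for every pair of a read and a class. Changing $z_i$ then changes at most one request. Hence the view $\theta$ is an $(\varepsilon,\delta)$-DP function of $z$. Its length $T$ satisfies $\mathbb ET\le tN\le8tQ$.

**Witnesses.** The *source* of a probe is the segment containing the previous probe to the same cell, if there is one. Its *age* is its own segment number minus its source. The probe has class $y$ if its age lies in $[a_y,a_y+d_y)$. Probes after segment $S$ have no class.

Let $\sigma=\lceil b/(4w)\rceil$. Secret read $i$ is *witnessed* if its batch makes at least $\sigma$ probes of class $z_i$. Let $W$ be the set of witnessed reads.

**Lemma A.2.**
$$\frac{\mathbb E|W|}{Q}\ \ge\ 1-\eta-2^{-b/4}-\frac\gamma4-\frac{96\,w\,\Gamma\,t}{bK}.$$

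*Proof.* Let $C_{s,y}$ count the probes with source in $I_{s,y}$ that are made after $I_{s,y}$ and no later than segment $s$.

Fix a secret read $i$ in segment $s$ and a class $y$. Write $I=I_{s,y}$, and let $X$ be the set of $\ell d_y$ writes in $I$. Let $Y$ consist of $R$, the values $V_x$ for $x\notin X$, and the indices of all reads other than $i$.

*A message.* Let $Z$ contain the client's state at the end of $I$. Let it also list every cell that receives a probe with source in $I$, after $I$ and before the batch of read $i$. Each listed cell is given with its content at the end of $I$.

We encode each cell with $2w$ bits and a continuation bit, and finish with a stop bit. This is a prefix-free code, so the entropy of $Z$ is at most $c+1+3w\,\mathbb EC_{s,y}$. The values $V_x$ for $x\in X$ are independent of each other and of $Y$. Therefore
$$\sum_{x\in X}\mathrm I(V_x;Y,Z)\le \mathrm I(V_X;Z\mid Y)\le c+1+3w\,\mathbb EC_{s,y}.\tag{3}$$
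The message is determined before the batch of read $i$ arrives. So $(V_X,Y,Z)$ is independent of the class and target of that read.

*A simulation.* From $Y$, compute the server memory at the start of $I$. Overwrite the cells listed in $Z$, and run the client from the end of $I$ to the start of the batch of read $i$.

This reproduces the true run. To see why, consider the first probe to a cell after $I$. If the cell was probed during $I$, it is listed in $Z$. Otherwise its content did not change during $I$.

We thus obtain the true client state and a memory image $\mu$. This image is correct except possibly at cells whose latest probe was in $I$. Call these cells *stale*.

*A short list.* For $x\in X$, run the batch with read $i$ aimed at $x$, on every image that differs from $\mu$ in at most $\sigma-1$ cells. Let $\Lambda_x$ be the set of answers to read $i$ obtained in this way. It is a function of $(Y,Z)$. Each such image is described by $\sigma-1$ overwrites, so
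$$|\Lambda_x|\le2^{2w(\sigma-1)}\le2^{b/2}.$$

In the true run, the batch's first probe to each stale cell has class $y$. Suppose that read $i$ has class $y$ and target $x$, and is not witnessed. Then the batch touches at most $\sigma-1$ stale cells, so its answer lies in $\Lambda_x$. Hence either the answer is wrong or $V_x\in\Lambda_x$. Averaging Lemma A.1 over $x$ and using (3) and (2), we get
$$\Pr[i\notin W\mid z_i=y]\le\eta+2^{-b/4}+\frac\gamma4+\frac{12w\,\mathbb EC_{s,y}}{b\,\ell\,d_y}.\tag{4}$$

*Averaging.* A probe of age $u$ in segment $v$ counts towards $C_{s,y}$ only if
$$v-u+a_y\le s<v-u+a_y+d_y\qquad\text{and}\qquad v\le s<v+a_y.$$
At most $\min\{u,a_y,d_y\}$ values of $s$ satisfy both conditions, and none does unless $u<a_y+d_y$. Therefore $\sum_{s,y}C_{s,y}/d_y\le\Gamma T$.

Each segment has $\ell$ reads. So the last term of (4), averaged over $i$ and $y$, is at most
$$\frac{12w\Gamma\,\mathbb ET}{bQK}\le\frac{96w\Gamma t}{bK}.\qquad∎$$

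Next, we show that privacy limits the number of witnessed reads.

**Proposition A.1.** *Let $C_1=2^{14}e^{2+\varepsilon}/\gamma^4$. At least one of the following holds:*
$$t\ge\frac{\gamma}{384}\cdot\frac{bK}{w\Gamma}\qquad\text{or}\qquad K\le C_1B\Big(1+\frac t\sigma\Big).$$

*Proof.* Suppose that the first inequality fails. Take $H$ from Lemma 3.1. Lemma A.2 and (1) give $\mathbb E|W\cap H|\ge\gamma Q/2$.

Let $g=\lceil\gamma Q/4\rceil$ and $T_0=64tQ/\gamma$. Since $|W\cap H|\le Q$, we have $\Pr[|W\cap H|\ge g]\ge\gamma/4$. Markov's inequality gives $\Pr[T>T_0]\le\gamma/8$. So the event
$$E=\{|W\cap H|\ge g\ \text{ and }\ T\le T_0\}$$
has probability at least $\gamma/8$.

Given a view of length $T\le T_0$, the attacker forms candidate pairs $(G,y)$, with $|G|=g$ and $y\in[K]^G$. It makes the following choices in all possible ways.

1. *Choose the ends of the $S$ segments in the view.* There are $\binom{T+S}{S}\le(e(1+T/S))^S$ choices. We have $T/S\le64t\ell/\gamma\le64n^2b/\gamma$ and $S\le2Q/\ell\le8g/(\gamma\ell)$. By (2), there are at most $2^g$ choices.

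   This choice determines the classes of the probes. Within each class, *mark* every $\sigma$-th probe. At most $T_0/\sigma$ probes are marked.

2. *Choose a set $G$ of $g$ secret reads.* There are at most $(eQ/g)^g\le(4e/\gamma)^g$ choices.

3. *Choose a multiset of $g$ marked probes.* The number of choices is at most
$$\Big(e\Big(1+\frac{T_0}{\sigma g}\Big)\Big)^g\le\Big(e\Big(1+\frac{256t}{\gamma^2\sigma}\Big)\Big)^g.$$
Sort these probes and hand them to the batches in order. Each batch receives as many probes as it has reads in $G$.

4. *Assign to each read $i\in G$ one of the probes handed to its batch.* There are at most $B^g$ choices. Let $y_i$ be the class of the assigned probe.

On the event $E$, some candidate has $G\subseteq H$ and $z_G=y$. To find it, choose the true segment ends and any $G\subseteq W\cap H$ of size $g$. The batch of each $i\in G$ contains $\sigma$ probes that are consecutive among the probes of class $z_i$, so one of them is marked. Choose one such probe for each $i\in G$. Probes of earlier batches come earlier in the view, so step 3 hands every chosen probe to its own batch. Step 4 can then assign them correctly.

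The candidates depend only on $\theta$. Lemma 3.1 and a union bound give
$$\frac\gamma8\le\Pr[E]\le\left[\frac{8e^2}{\gamma}\Big(1+\frac{256t}{\gamma^2\sigma}\Big)\frac{Be^\varepsilon}{K}\right]^g.$$
Since $g\ge1$ and $\gamma/8<1$, the bracket is at least $\gamma/8$. Rearranging gives the second inequality. ∎

### A.3 Formal Versions of the Lower Bounds

**Theorem A.1 (Formal version of Theorems 3.1 and 3.2).** *For all $\varepsilon\ge0$ and $\gamma\in(0,1)$, there is $\kappa>0$ such that every $(\varepsilon,\delta)$-DP scheme satisfying (1) obeys the following bounds.*

*(a) If $B=1$, then*
$$t\ge\max\Big\{1,\frac bw\Big\}\left(\kappa\,\frac{\log(n/m)}{\log(2+w/b)}-1\right).$$

*(b) For every $B$,*
$$\frac{tw}{b}\ge\kappa\,\frac{\log(n/m)}{\log(B+1)}-1.$$

*Proof.* We may assume $t\le nb$, since otherwise both bounds hold. Let $r=1+\lceil w/b\rceil$ in part (a) and $r=B+1$ in part (b). Set $L=\lfloor\log_r(n/(2\ell))\rfloor$ and $A=r^L$.

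Let $F$ be the ratio of logarithms in the claimed bound. The claim is trivial if $F\le1/\kappa$. Since $\ell=O_\gamma(m)$, we have $L\ge F-O_\gamma(1)$. For small enough $\kappa$, we may therefore assume $L\ge F/2$ and $L\ge2C_1$.

For every $u\ge1$,
$$\sum_{k\ge0:\ u<r^{k+1}}\frac{\min\{u,r^k\}}{r^k}\le1+1+\frac1r+\frac1{r^2}+\dots\le3.\tag{5}$$

(a) Use the classes $[r^k,r^{k+1})$ for $0\le k<L$. Then $K=L$, and (5) gives $\Gamma\le3/(r-1)$. Let $\nu=\max\{1,b/w\}$. We have $(b/w)(r-1)\ge\nu$ and $\sigma\ge\nu/4$. Proposition A.1 gives
$$t\ge\frac{\gamma\nu L}{1152}\qquad\text{or}\qquad t\ge\sigma\Big(\frac L{C_1}-1\Big)\ge\frac{\nu L}{8C_1}.$$

(b) Use the classes $[jr^k,(j+1)r^k)$ for $1\le j\le B$ and $0\le k<L$. Then $K=BL$, and (5) gives $\Gamma\le3B$. Since $\sigma\ge b/(4w)$, Proposition A.1 gives
$$\frac{tw}b\ge\frac{\gamma L}{1152}\qquad\text{or}\qquad\frac{tw}b\ge\frac L{8C_1}.$$

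In each case, the claim follows from $L\ge F/2$. ∎

### A.4 Formal Version of the Upper Bound

We use two published results.

- There is an error-free ORAM for $n$ words whose address distribution depends only on the number of accesses. It uses $O(1)$ words of client memory and $O(\log^3n)$ expected amortized probes per access (Damgård et al., 2011).
- A client holding $\Theta(B)$ items can sort $q\ge B$ items using $O(q\log_B^2q)$ item transfers, at addresses that do not depend on the data (Goodrich and Mitzenmacher, 2011).

**Theorem A.2 (Formal version of Theorem 3.3).** *Let $\varepsilon>0$, $\delta\in(0,1)$, and $\Delta=5+\lceil(6/\varepsilon)\ln(6/\delta)\rceil$. Suppose that $2\Delta\le B\le n$, that $b\ge w\log_2^3n$, and that $w\ge C\log(Nb)$ for a sufficiently large constant $C$. There is an error-free scheme with $c=O(Bb)$ and overhead*
$$O\left(1+\frac{\log(n/B)}{\log(B/\Delta)}\right).$$
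*It is $(\varepsilon,\delta)$-DP even with visible batch boundaries. Limiting the client to $O(Bb)$ bits at all times multiplies the overhead by $O(\log_B^2n)$.*

*Proof.* Let $r=\lfloor B/\Delta\rfloor\ge2$ and $L=\lceil\log_r(n/B)\rceil$. A *phase* consists of $r^L$ batches.

**Tables.** A table of capacity $q$ has $q$ numbered real items, some possibly empty, and $2q$ numbered dummies. They are stored in an order given by a fresh uniform permutation, read from $R$.

Each request creates a *slot*. The slot holds the requested index and that index's value at the end of the batch. For $k<L$, a level-$k$ table has capacity $Br^k$ and holds the slots of $r^k$ consecutive batches.

Suppose that $v$ batches of the current phase are complete, and write $v=\sum_{k<L}v_kr^k$ in base $r$. The slots of these batches are then held in $v_k$ tables on each level $k$, with older slots on higher levels. A *base table* of capacity $Br^L\ge n$ holds the array as it was at the start of the phase. All-zero memory is a valid initial base table.

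A position map, kept in the ORAM, records the latest request for each index. It determines the table and item number of the freshest copy. An index not yet requested in the current phase is found in the base table.

**Serving a batch.**

1. Look up all $B$ requests in the position map. For each table $\tau$, let $h_\tau$ be the number of distinct requested indices whose freshest copy is in $\tau$.
2. For each table, independently draw $\xi_\tau\in\{0,\dots,2\Delta\}$ with $\Pr[\xi_\tau=j]\propto e^{-\varepsilon|j-\Delta|/6}$. Fetch the $h_\tau$ real items together with the next $\xi_\tau$ unused dummies, in increasing order of address.
3. Execute the requests locally, and update the position map with $B$ accesses.
4. Let this be batch $v$ of the phase, and let $k\le L$ be maximal with $r^k\mid v$. If $k<L$, replace the tables below level $k$ by one level-$k$ table, holding their slots and the new ones. If $k=L$, replace all tables by a base table holding the current array. In both cases, read and write whole tables.

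**Correctness.** A level-$k$ table is used for fewer than $r^{k+1}$ batches, and the base table for $r^L$ batches. Since $2\Delta r^{k+1}\le2Br^k$, no table runs out of dummies. The freshest copy of each requested index is always fetched, so the scheme never errs.

**Cost.** There are at most $rL+1$ tables, so step 2 fetches at most $B+2\Delta(rL+1)=O(B(L+1))$ items. A rebuild at level $k$ moves $O(Br^k)$ items and occurs at most once every $r^k$ batches. This adds $O(B)$ items per batch for each level.

Each item has $O(b)$ bits, and each position-map access transfers $O(w\log^3n)=O(b)$ bits. The overhead is therefore $O(L+1)$. The client keeps one dummy counter per table, and these fit in $O(Bb)$ bits.

With bounded working memory, a rebuild can be done with a constant number of scans and oblivious sorts. At the end of a phase, first sort by index and request number, and scan to identify the freshest copies. In every rebuild, append the new empty items and dummies. Tag each item with its destination, or with $\infty$ if it is discarded, and sort by tag. Each sort involves $O(n^2)$ items, so it costs $O(\log_B^2n)$ transfers per item.

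**Privacy.** No real item is fetched twice from a table, because the position map is redirected after the fetch. Fix the requests and the noise. The sets of item numbers fetched from a table in successive batches are then fixed and disjoint. Their positions are thus uniformly random disjoint sets, of sizes $h_\tau+\xi_\tau$.

All other addresses either follow a fixed schedule or come from the ORAM. So the view can be simulated from the vector $h+\xi$, which has one coordinate for each pair of a batch and a table.

Removing one request for an index $x$ changes $h$ by at most 3 in $\ell_1$ norm. It removes at most one unit from its own batch, and moves at most one unit between tables in the next batch that requests $x$. The same holds for adding a request. Hence neighbouring sequences satisfy $\|h-h'\|_1\le6$.

On their common support, the probability mass functions of $h+\xi$ and $h'+\xi$ differ by a factor of at most $e^\varepsilon$. For $h+\xi$ to leave the support of $h'+\xi$, some coordinate $\xi_j$ must take one of $|h_j-h'_j|$ values within distance 5 of an endpoint. This has probability at most $6e^{-\varepsilon(\Delta-5)/6}\le\delta$. Thus the scheme is $(\varepsilon,\delta)$-DP. ∎

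**Corollary A.1.** *Fix $\varepsilon>0$. In the setting of Theorem A.2, suppose that $\delta\le1/2$, $b\le n^{O(1)}$, and $\Delta^2\le B\le n^{0.9}$. Let $c$ be a sufficiently large constant multiple of $Bb$. The following hold whether boundaries are visible or hidden.*

1. *The optimal overhead $\rho$ of error-free $(\varepsilon,\delta)$-DP schemes satisfies $1+\rho=\Theta(\log n/\log B)$.*
2. *Every error-free oblivious scheme has overhead $\Omega(\log n)$.*

*Proof.* Here $m=O(n^{0.9})$ and $\log(B/\Delta)\ge\frac12\log B$. The first claim follows from Theorems A.1(b) and A.2.

For the second, treat $B$ consecutive entries as one entry of $Bb$ bits, and serve each request for it with one batch. This gives an unbatched $(0,\frac12)$-DP scheme with the same overhead, for $\lfloor n/B\rfloor=\Omega(n^{0.1})$ entries. Its parameter $m$ is $O(\log n)$, so Theorem A.1(a) applies. ∎
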